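\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\def\R{\mathbb{R}}
\def\W{\mathbb{W}}
\def\E{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\1{\mathbf{1}}
\def\dH{d_{\mathrm H}}
\def\dW{d_{\mathrm W}}
\def\dTV{d_{\mathrm{TV}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Stability of the Tail Inflation MLE]{Stability of the Maximum Likelihood
Estimator of Tail Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
    The tail inflation MLE fits a sample by multiplying a reference density $f$ by a
    log-convex, non-decreasing function. We ask how far the fit can move when some of the
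    data are replaced by arbitrary values. We prove that the map from data distribution
    to fitted distribution does not increase Hellinger distance, Kullback--Leibler
    divergence, or any R\'enyi divergence of order at most one, and that this fails for
    every higher order. For exponential $f$ we find the sharp H\"older exponent of the map
    in total variation: the largest change that one of $n$ observations can cause is of
    exact order $n^{-\gamma}$, for an explicit constant $\gamma\approx0.8604$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $M$ be a probability measure on $\R_{\geq0}$ with density $f$. The tail inflation
model of McCullagh and Polson~\cite{MP} consists of the densities $\phi\cdot f$ with $\phi$ in
\[
    \Phi_1:=\left\{\phi:\R_{\geq0}\to\R_{>0}~\middle|~\text{$\log\phi$ convex and
    non-decreasing, }\int\phi\,dM=1\right\}.
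\]
D\"umbgen, M\"osching and Str\"ahl~\cite{DMS} showed that a sample has a unique maximum
likelihood estimate $\hat\phi\in\Phi_1$ and gave an active set algorithm for computing it.
Sommer-Simpson~\cite{SS} proved that the algorithm converges. We keep the first two
assumptions of~\cite{SS}.

\begin{assumption}\label{assm:support}
    On $\R_{>0}$, the density $f$ is continuous and positive.
\end{assumption}

\begin{assumption}\label{assm:tail}
    For some $\beta\in(0,\infty)$, the integral $\int e^{\lambda x}M(dx)$ is finite
    exactly when $\lambda<\beta$, and it tends to infinity as $\lambda\uparrow\beta$.
\end{assumption}

The analysis in~\cite{SS} rests on keeping the slope of $\log\phi$ away from $\beta$, and
its constants depend on the largest observation. Indeed, sending a single observation to
infinity drives the final slope of $\log\hat\phi$ up to $\beta$. This suggests a question
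about the estimator itself: \emph{how far can one observation move the fitted
distribution?}

Write $P^*$ for the distribution fitted to a distribution $P$, so that $\hat\phi f$ is the
density of $\hat P^*$ when $\hat P$ is the empirical distribution. Our first result
(Theorem~\ref{thm:renyi}) is a data processing inequality for this non-linear map. For all
$P,Q$ with finite mean, the R\'enyi divergences satisfy
\begin{equation}\label{eq:intro-renyi}
    D_\alpha(Q^*\|P^*)\leq D_\alpha(Q\|P)\qquad(0<\alpha\leq1),
\end{equation}
and the range of $\alpha$ cannot be enlarged. In particular the map is $1$-Lipschitz in
Hellinger distance, and one observation out of $n$ moves the fit by at most $\sqrt{2/n}$ in
total variation. This order is optimal among bounds that do not depend on $f$.

For a simple reference density one might expect the order $1/n$, as for a histogram. Our
main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) shows that neither order is
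correct when $f(x)=e^{-x}$, which is the null density of the negative logarithm of a
$p$-value. Put
\begin{equation}\label{eq:gamma}
    \gamma:=\frac12+\min_{t>0}\ \frac1{2t}\arcosh
    \frac{\sinh t\cosh t-t}{t\cosh t-\sinh t}.
\end{equation}
Numerically, the minimum occurs near $t=4.5$ and $\gamma\approx0.8604$; the proofs do not
use these values. We show that
\begin{equation}\label{eq:intro-tv}
    \dTV(P^*,Q^*)\leq C\,\dTV(P,Q)^\gamma
\end{equation}
with an absolute constant $C$. We also show that, for an absolute $c>0$ and every
$n\geq20$, there are two samples of size $n$ that differ only in their largest observation
and whose fits are at least $cn^{-\gamma}$ apart.

The closest earlier work concerns log-concave densities. D\"umbgen, Samworth and
Schuhmacher~\cite{DSS} studied the log-concave MLE as a projection of distributions, and we
borrow this point of view. Their projection is continuous in Wasserstein distance but is not
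weakly continuous. Barber and Samworth~\cite{BS} showed that it is locally H\"older
continuous from Wasserstein to Hellinger distance, with sharp exponent $1/4$. It has no
analogue of (\ref{eq:intro-renyi}) or (\ref{eq:intro-tv}), since one remote observation
ruins the fit. For convex sets of densities, of which $\Phi_1$ is one, Baraud and
Birg\'e~\cite[Section 6]{BB} give conditions under which the MLE is a $\rho$-estimator, so
that its Hellinger \emph{risk} is robust to contamination. The inequalities above are
deterministic: they compare the fits to any two data sets, however far these are from the
model. To our knowledge neither has appeared before.

Section~\ref{sec:background} defines the projection and collects what we need
from~\cite{DMS}, and Section~\ref{sec:overview} outlines the argument.
Section~\ref{sec:renyi} proves (\ref{eq:intro-renyi}). In Section~\ref{sec:derivative} we
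differentiate the projection, and in Section~\ref{sec:blocks} we bound the derivative.
Section~\ref{sec:upper} deduces (\ref{eq:intro-tv}), Section~\ref{sec:lower} shows that it
is sharp, and Section~\ref{sec:conclusion} contains closing remarks.

\section{The MLE as a Projection and Results from \cite{DMS}}\label{sec:background}

As in~\cite{SS}, let $\Theta$ be the set of convex non-decreasing functions on
$\R_{\geq0}$, let $\Theta_1:=\{\log\phi:\phi\in\Phi_1\}$, and let $V_\tau(x):=(x-\tau)^+$.
We write $P_\theta$ for the measure $e^\theta dM$, and $\PP$ for the set of probability
measures on $\R_{\geq0}$ with finite mean. For $P\in\PP$ the objective is
\[
    L_P(\theta):=\int\theta\,dP-\int e^\theta dM+1,
\]
read as $-\infty$ if the second integral diverges. When it converges, comparison of
$\theta$ with its tangent lines shows that $\theta$ is $\beta$-Lipschitz.

\begin{notation}
    If $P$ and $Q$ have densities $p$ and $q$ with respect to a common measure, then
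    \[
        \dTV(P,Q):=\tfrac12\int|p-q|,\qquad \dH^2(P,Q):=\tfrac12\int(\sqrt p-\sqrt q)^2,
    \]
    so that $\dH^2\leq\dTV\leq\sqrt2\,\dH$. For $\alpha\neq1$ we put
    $D_\alpha(Q\|P):=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$. The limit
    $D_1:=\lim_{\alpha\uparrow1}D_\alpha$ is the Kullback--Leibler divergence~\cite{EH}.
    The $L^1$ Wasserstein distance is denoted by $\dW$.
\end{notation}

\begin{lemma}\label{lem:projection}
    For $P\in\PP$, the function $L_P$ has a unique maximizer $\theta_P$ in $\Theta$, and
    $\theta_P\in\Theta_1$. Put $P^*:=P_{\theta_P}$. For $\theta\in\Theta_1$ and $Q\in\PP$,
    \begin{align}
        2\dH^2(P^*,P_\theta)&\leq L_P(\theta_P)-L_P(\theta),\label{eq:growth}\\
        4\dH^2(P^*,Q^*)&\leq\beta\,\dW(P,Q).\label{eq:wasserstein}
    \end{align}
\end{lemma}
\begin{proof}
    Among the functions $\theta+c$ with $c\in\R$, the one in $\Theta_1$ has the strictly
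    largest objective. For $\theta\in\Theta_1$ we have
    $L_P(\theta)-\beta\int x\,dP\leq\theta(0)\leq0$. A maximizing sequence in $\Theta_1$
    therefore has a locally uniformly convergent subsequence. Its limit is a maximizer, by
    dominated convergence and Fatou's lemma, and so lies in $\Theta_1$. Next,
    \[
        L_P(\theta_P)\geq L_P\Bigl(\frac{\theta_P+\theta}2\Bigr)
        =\frac{L_P(\theta_P)+L_P(\theta)}2+\dH^2(P^*,P_\theta),
    \]
    which gives (\ref{eq:growth}) and uniqueness. Adding (\ref{eq:growth}) for
    $(P,\theta_Q)$ and for $(Q,\theta_P)$ bounds $4\dH^2(P^*,Q^*)$ by
    $\int(\theta_P-\theta_Q)\,d(P-Q)$, and this integrand is $\beta$-Lipschitz.
\end{proof}

The following statement is Lemma 2.7 of~\cite{DMS} together with the optimality conditions
in Section 3.1 there. The point $0$ counts as a breakpoint if the initial slope is positive.

\begin{lemma}[D\"umbgen--M\"osching--Str\"ahl]\label{lem:DMS}
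    Suppose that $P$ consists of $N\geq2$ atoms in $\R_{>0}$. Then $\theta_P$ is piecewise
    linear with at most $N$ breakpoints, none of which is an atom. The function
    $h(\tau):=\int V_\tau\,d(P-P^*)$ is non-positive and vanishes at every breakpoint.
\end{lemma}

\begin{notation}[Cells and the space $\W$]
    For such a $P$, let $\tau_1<\dots<\tau_{K-1}$ be the positive breakpoints, and put
    $\tau_0:=0$, $\tau_K:=\infty$. The \textbf{cells} are the intervals
    $C_j:=[\tau_{j-1},\tau_j)$. Let $\W$ be the space of functions that are affine on each
    cell, and that are constant on $C_1$ if $\theta_P$ is. These functions may be
    discontinuous, and we write $[w]_j:=w(\tau_j+)-w(\tau_j-)$.
\end{notation}

\begin{lemma}\label{lem:moments}
    For $P$ as in Lemma~\ref{lem:DMS}, $w\in\W$ and $r\geq2$,
    \[
        \int w\,dP=\int w\,dP^*\qquad\text{and}\qquad\int|w|^rdP\leq\int|w|^rdP^*.
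    \]
\end{lemma}
\begin{proof}
    At a positive breakpoint $\tau$, the function $h$ is differentiable and maximal, so
    $h(\tau)=h'(\tau)=0$. Thus $P-P^*$ annihilates $V_\tau$ and $\1_{[\tau,\infty)}$. It also
    annihilates constants, and $V_0$ if $0$ is a breakpoint. These functions span $\W$.

    We prove the inequality on each cell $C_j$. If $w$ is constant there, equality holds.
    Otherwise $\W$ contains all affine functions restricted to $C_j$. On this cell,
    Taylor's formula writes the convex function $\psi:=|w|^r$ as an affine function plus
    $\int_{C_j}\psi''(\tau)V_\tau\,d\tau$. For $\tau\in C_j$ we have
    $\int_{C_j}V_\tau\,d(P-P^*)=h(\tau)$, because $V_\tau\1_{[\tau_j,\infty)}\in\W$. Hence
    $\int_{C_j}\psi\,d(P-P^*)=\int_{C_j}\psi''h\leq0$.
\end{proof}

To construct examples we will choose the fit first and the data afterwards.

\begin{lemma}\label{lem:prescribe}
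    Let $\theta\in\Theta_1$. Suppose that $P_\theta=\sum_j\mu_j\nu_j$ is a finite mixture
    of measures $\nu_j\in\PP$, each carried by an interval on which $\theta$ is affine. If
    $c_j$ is the mean of $\nu_j$, then $P:=\sum_j\mu_j\delta_{c_j}$ satisfies
    $P^*=P_\theta$.
\end{lemma}
\begin{proof}
    For $\psi\in\Theta_1$, Jensen's inequality for each $\nu_j$ gives
    \[
        L_P(\psi)-L_P(\theta)=\int(\psi-\theta)\,dP\leq\int(\psi-\theta)\,dP_\theta
        \leq\int(e^{\psi-\theta}-1)\,dP_\theta=0.\qedhere
    \]
\end{proof}

\section{Proof of Stability: Overview}\label{sec:overview}

D\"umbgen's algorithm exploits the convexity of $\Theta$. The model has a second convex
structure, because sums of log-convex functions are log-convex. This supplies additional
optimality conditions, from which (\ref{eq:intro-renyi}) follows by H\"older's inequality.

Total variation requires a finer analysis. We join $P$ to $Q$ by a segment and
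differentiate the fit along it. Suppose that a cell contains none of the altered data. By
Lemma~\ref{lem:moments} its mass and mean must be preserved, so a displacement of one
endpoint forces a displacement of the other. A perturbation therefore travels from cell to
cell.

When $f(x)=e^{-x}$, the fitted density is exponential on each cell. If it falls by the
factor $e^{2t}$ across a cell, the passage through that cell is governed by the matrix
\begin{equation}\label{eq:A}
\begin{split}
    A(t)&:=\frac1{t\cosh t-\sinh t}
    \begin{pmatrix}\sinh t\cosh t-t&\sinh^2t\\ \sinh^2t-t^2&\sinh t\cosh t-t\end{pmatrix}\\
    &\phantom{:}=\begin{pmatrix}\cosh\omega&\chi\sinh\omega\\
    \chi^{-1}\sinh\omega&\cosh\omega\end{pmatrix}.
\end{split}
\end{equation}
Its entries are positive and its determinant is one, so the second line defines positive
numbers $\omega=\omega(t)$ and $\chi=\chi(t)$. With
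\[
    \eta:=\min_{t>0}\frac{\omega(t)}{2t},
\]
we have $\gamma=\frac12+\eta$. Appendix~\ref{appx:matrix} verifies these facts and shows
that $0<\eta<\frac12$.

A relative perturbation traveling to the left shrinks by the factor $e^{t+\omega}$ per
cell, while the mass of the cells can grow by nearly $e^{2t}$. For long cells the second
factor is the larger. After $K$ such cells, with $e^{2tK}\approx n$, a perturbation of one
observation has become a perturbation of the bulk of size
$e^{-(t+\omega)K}\approx n^{-1/2-\omega/(2t)}$. Section~\ref{sec:lower} makes this exact.

For the upper bound we must show that no irregular arrangement of cells does better. The
matrices $A(t)$ do not commute, but they all expand the same quadratic form: for
$a,a'\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:product}
    (a\cosh\omega+a'\chi\sinh\omega)(a'\cosh\omega+a\chi^{-1}\sinh\omega)
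    \geq e^{2\omega}aa'.
\end{equation}
This is the reason that the two bounds meet.

\section{The Projection Does Not Increase $D_\alpha$ for $\alpha\leq1$}\label{sec:renyi}

For $\alpha=1$, the next inequality is the familiar optimality condition for maximum
likelihood over a convex set of densities; see~\cite{Li}. The closure property behind it is
the $\alpha$-convexity used in~\cite{EH,KS} to study projections in R\'enyi divergence.

\begin{lemma}\label{lem:power}
    For $P\in\PP$, $\psi\in\Theta_1$ and $0<\alpha\leq1$,
    \[
        \int e^{\alpha(\psi-\theta_P)}dP\leq\int e^{\alpha(\psi-\theta_P)}dP^*.
    \]
\end{lemma}
\begin{proof}
    Put $G:=e^{\alpha(\psi-\theta_P)}$. For $s>0$ the function
    \[
        \alpha^{-1}\log\bigl(e^{\alpha\theta_P}+se^{\alpha\psi}\bigr)
        =\theta_P+\alpha^{-1}\log(1+sG)
    \]
    belongs to $\Theta$. Its objective is at most $L_P(\theta_P)$, so
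    \[
        \int\frac{\log(1+sG)}{s}\,dP\leq\alpha\int\frac{(1+sG)^{1/\alpha}-1}s\,dP^*.
    \]
    The right side is finite because $\int G^{1/\alpha}dP^*=1$. As $s\downarrow0$, the left
    integrand increases to $G$ and the right integrand decreases to $G/\alpha$.
\end{proof}

\begin{theorem}\label{thm:renyi}
    For $P,Q\in\PP$ and $0<\alpha\leq1$ we have $D_\alpha(Q^*\|P^*)\leq D_\alpha(Q\|P)$. In
    particular,
    \[
        \dH(P^*,Q^*)\leq\dH(P,Q).
    \]
    For every $\alpha>1$ there are $P,Q\in\PP$ with
    $D_\alpha(Q\|P)<\infty=D_\alpha(Q^*\|P^*)$.
\end{theorem}
\begin{proof}
    Let $\alpha<1$, and put $\ell:=\theta_Q-\theta_P$ and
    $I:=\int e^{\alpha\theta_Q+(1-\alpha)\theta_P}dM$. Lemma~\ref{lem:power}, applied to
    $P$ with exponent $\alpha$ and to $Q$ with exponent $1-\alpha$, gives
    $\int e^{\alpha\ell}dP\leq I$ and $\int e^{-(1-\alpha)\ell}dQ\leq I$. By H\"older's
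    inequality,
    \[
        \int q^\alpha p^{1-\alpha}
        =\int\bigl(qe^{-(1-\alpha)\ell}\bigr)^\alpha\bigl(pe^{\alpha\ell}\bigr)^{1-\alpha}
        \leq I.
    \]
    This is the claim for $\alpha<1$. The case $\alpha=\frac12$ is the Hellinger bound, and
    the case $\alpha=1$ follows in the limit.

    Now let $\alpha>1$. Split $M$ at a point $a>0$, and let $P$ be obtained by
    concentrating each of the two parts at its mean. Let $y>a$ be the larger atom and put
    $Q:=\delta_y$, so that $D_\alpha(Q\|P)<\infty$. By Lemma~\ref{lem:prescribe}, $P^*=M$,
    and $Q^*$ is the tilt $M_\lambda\propto e^{\lambda x}M(dx)$ with mean $y$. This tilt
    exists because, by Assumption~\ref{assm:tail}, the mean of $M_\lambda$ increases
    continuously to infinity as $\lambda$ runs through $[0,\beta)$. For large $a$ we have
    $\alpha\lambda\geq\beta$, and then $D_\alpha(M_\lambda\|M)=\infty$.
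\end{proof}

\begin{corollary}\label{cor:robust}
    \leavevmode
    \begin{enumerate}
        \item If $\hat Q$ arises from a sample $\hat P$ of size $n$ by adding $k$ arbitrary
            observations, then $D_1(\hat P^*\|\hat Q^*)\leq\log(1+k/n)$.
        \item If $P,Q\in\PP$ have Prokhorov distance $\pi$, then
            $\dH(P^*,Q^*)\leq(1+\frac12\sqrt\beta)\sqrt\pi$.
        \item Let D\"umbgen's algorithm be run with exact searches, a locally optimal start
            and tolerance $\epsilon$ on two samples of size $n$ that differ in $k$
            observations. The two output distributions are within Hellinger distance
            $\sqrt{k/n}+\sqrt{2\beta\epsilon}$.
    \end{enumerate}
\end{corollary}
\begin{proof}
    The first statement follows from $\hat P\leq(1+k/n)\hat Q$. For the second, Strassen's
    theorem gives $X\sim P$ and $Y\sim Q$ with $|X-Y|\leq\pi$ outside an event of
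    probability at most $\pi$. Let $P'$ be the law of the variable that equals $X$ on this
    event and $Y$ elsewhere. Then $\dW(P,P')\leq\pi$ and $\dH^2(P',Q)\leq\pi$, and we apply
    (\ref{eq:wasserstein}) and Theorem~\ref{thm:renyi}. For the third, each output has
    objective within $\beta\epsilon$ of the maximum~\cite[Section 4]{SS}. By
    (\ref{eq:growth}) it is within $\sqrt{\beta\epsilon/2}$ of the exact fit, and the exact
    fits are within $\sqrt{k/n}$ of each other.
\end{proof}

\section{The Derivative of the Projection}\label{sec:derivative}

From here through Section~\ref{sec:lower} we take $f(x)=e^{-x}$. We write $a\lesssim a'$ if
$a\leq Ca'$ for an absolute constant $C$, and $a\asymp a'$ if also $a'\lesssim a$.

\begin{notation}
    For $P$ as in Lemma~\ref{lem:DMS}, let $p$ now denote the Lebesgue density of $P^*$, and
    let $\|\cdot\|_r$ be the norm of $L^r(P^*)$. On $C_j$ the density is proportional to
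    $e^{-\lambda_jx}$, where $1\geq\lambda_1>\dots>\lambda_K>0$. We put
    \[
        t_j:=\tfrac12\lambda_j(\tau_j-\tau_{j-1}),\qquad
        \sigma_j:=\frac{p(\tau_{j-1})}{\lambda_j},\qquad
        \mu_j:=P^*(C_j)=\sigma_j(1-e^{-2t_j}),
    \]
    with $t_K=\infty$. On $\W$ we use the inner product
    \[
        \E(v,w):=\int vwp+\sum_{j=1}^{K-1}
        \frac{p(\tau_j)}{\lambda_j-\lambda_{j+1}}[v]_j[w]_j.
    \]
\end{notation}

\begin{lemma}\label{lem:derivative}
    Let $P\neq Q$ be finitely supported in $\R_{>0}$, let $P_u:=(1-u)P+uQ$, and let $p_u$ be
    the density of $P_u^*$. For all but finitely many $u\in(0,1)$, the derivative
    $v_u:=\partial_u\log p_u$ exists off the breakpoints, belongs to $\W$, and satisfies
    \begin{equation}\label{eq:derivative}
        \E(v_u,w)=\int w\,d(Q-P)\qquad(\forall w\in\W),
    \end{equation}
    where $\W$ and $\E$ are those of $P_u$. Moreover,
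    $2\dTV(P^*,Q^*)\leq\int_0^1\!\int|v_u|p_u\,dx\,du$.
\end{lemma}
\begin{proof}
    Let $N$ be the number of atoms of $P_u$. The objective of a piecewise linear function is
    an explicit expression in $u$ and its intercept, slopes and breakpoints, built from
    arithmetic operations and $\exp$. Since $\theta_{P_u}$ is the unique maximizer among
    elements of $\Theta$ with at most $N$ breakpoints, its parameters are definable
    functions of $u$ in the real exponential field. This field is
    o-minimal~\cite{Wilkie}. Consequently, definable subsets of $\R$ are finite unions of
    points and intervals, and definable functions of one variable are $C^1$ off a finite
    set~\cite[Chapter 7]{vdD}. So after deleting finitely many points from $(0,1)$ we are
    left with intervals on each of which $K$ is constant, the parameters are $C^1$, and
    either $\lambda_1\equiv1$ or $\lambda_1<1$ throughout. On these intervals $v_u\in\W$.

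    Write $\dot\tau_j:=\partial_u\tau_j$. Differentiating the continuity of $\log p_u$ at
    $\tau_j$ gives $[v_u]_j=-(\lambda_j-\lambda_{j+1})\dot\tau_j$. Next differentiate the
    identity $\int wp_u=\int w\,dP_u$ of Lemma~\ref{lem:moments}, holding the affine pieces
    of $w$ fixed while the cells move. No atom changes its cell, as no breakpoint is an
    atom. We obtain
    \[
        \int v_uwp_u-\sum_jp_u(\tau_j)\dot\tau_j[w]_j=\int w\,d(Q-P),
    \]
    which is (\ref{eq:derivative}).

    On each interval, $\log p_u(x)$ is a maximum of $K$ functions that are $C^1$ in $u$, so
    it is locally Lipschitz in $u$. By Fubini's theorem,
    $\int|p_{u_2}-p_{u_1}|\leq\int_{u_1}^{u_2}\!\int|v_u|p_u$ for $u_1<u_2$ in the interval.
    The last claim follows because $u\mapsto P_u^*$ is continuous on $[0,1]$ in total
    variation, by Theorem~\ref{thm:renyi}.
\end{proof}

\section{Upper Bounds on the Influence of One Cell on Another}\label{sec:blocks}

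Fix a fitted density $p$ as above. For $g\in L^2(P^*)$ define $Tg\in\W$ by
\[
    \E(Tg,w)=\int gwp\qquad(\forall w\in\W).
\]
The operator $T$ is self-adjoint on $L^2(P^*)$, and taking $w=Tg$ shows that
$\|Tg\|_2\leq\|g\|_2$. It resembles an $L^2$ projection onto linear splines. As in the work
of Crouzeix and Thom\'ee~\cite{CT} on such projections, we will weigh its off-diagonal decay
against the variation in the size of the cells. Here the exact decay rate is needed.

\begin{notation}
    Let $\av g_j:=(\mu_j^{-1}\int_{C_j}g^2p)^{1/2}$ and $T_{ij}g:=\1_{C_j}T(\1_{C_i}g)$. Let
    $a_{ij}$ be the least constant such that $\av{T_{ij}g}_j\leq a_{ij}\av g_i$ for all $g$.
    With $\omega_l:=\omega(t_l)$, the distance between cells $i\leq j$ is
    \[
        \Omega_{ij}=\Omega_{ji}:=\omega_i+\dots+\omega_{j-1}.
    \]
\end{notation}

For $w$ affine on $C_j$ and fixed $r\geq2$ we have
\begin{equation}\label{eq:norms}
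    \int_{C_j}|w|^rp\leq C_r\,\mu_j\av w_j^r
    \qquad\text{and, if $j<K$,}\qquad|w(\tau_j-)|\lesssim(1+t_j)\av w_j.
\end{equation}
To see this, map the cell affinely onto $[0,\max(1,2t_j))$. The conditional density of $P^*$
is then at most $5e^{-x}$, and at least $e^{-1}$ on $[0,1)$. The lower bound controls both
coefficients of $w$ by $\av w_j$, and (\ref{eq:norms}) follows.

\begin{proposition}\label{prop:blocks}
    Let $b:=\frac1{2\eta}-1>0$. For all $i$ and $j$,
    \[
        a_{ij}\lesssim e^{-\Omega_{ij}}(\mu_i/\mu_j)^{1/2}
        \qquad\text{and}\qquad a_{ij}\lesssim e^{b\Omega_{ij}}.
    \]
\end{proposition}
\begin{proof}
    We have $a_{ii}\leq1$, and self-adjointness gives $\mu_ja_{ij}=\mu_ia_{ji}$. It is
    therefore enough to prove, for $i<j$, the two stated bounds and the additional bound
    $a_{ij}\lesssim\mu_i/\mu_j$, which says that $a_{ji}\lesssim1$.

    Let $g$ vanish off $C_i$, with $\av g_i=1$, and put $v:=Tg$. Then $\av v_i\leq1$. For
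    $1\leq l<K$ define
    \[
        y_l:=-\frac{[v]_l}{\lambda_l-\lambda_{l+1}},\qquad
        \zeta_l:=v(\tau_l-)-\lambda_ly_l=v(\tau_l+)-\lambda_{l+1}y_l,
    \]
    and put $U_l:=|\zeta_l|$ and $F_l:=p(\tau_l)|y_l|$. One may think of $y_l$ as the
    velocity of a breakpoint, and of $F_l$ as the resulting flow of mass. For $w\in\W$
    vanishing off $C_l$, the definition of $T$ reads
    \begin{equation}\label{eq:cell}
        \int_{C_l}(v-g)wp=p(\tau_{l-1})y_{l-1}w(\tau_{l-1}+)-p(\tau_l)y_lw(\tau_l-),
    \end{equation}
    where the first term on the right is absent if $l=1$ and the second if $l=K$.

    \emph{Cells to the right of $C_i$.} Substitute $\lambda_l(x-\tau_{l-1})$ for $x$ in
    (\ref{eq:cell}) and apply Lemma~\ref{lem:transfer}. This gives
    $\zeta_{K-1}=\lambda_Ky_{K-1}$ and
    \begin{equation}\label{eq:recursion}
        \begin{pmatrix}\zeta_{l-1}\\ \lambda_ly_{l-1}\end{pmatrix}
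        =-e^{-t_l}A(t_l)\begin{pmatrix}\zeta_l\\ \lambda_ly_l\end{pmatrix}\qquad(i<l<K).
    \end{equation}
    As $A$ has positive entries, backward induction shows that $\zeta_ly_l\geq0$ for
    $i\leq l<K$. We may thus take absolute values entrywise in (\ref{eq:recursion}). Note
    that $\lambda_l|y_{l-1}|=F_{l-1}/\sigma_l$ and $\lambda_l|y_l|=e^{2t_l}F_l/\sigma_l$.
    Using (\ref{eq:A}) and (\ref{eq:product}), we find for $i<l<K$ that
    \begin{equation}\label{eq:step}
        U_l\leq\frac{e^{t_l}}{\cosh\omega_l}U_{l-1},\qquad F_l\leq F_{l-1},\qquad
        U_lF_l\leq e^{-2\omega_l}U_{l-1}F_{l-1}.
    \end{equation}
    We also have
    \begin{equation}\label{eq:target}
        F_{l-1}\asymp\mu_lU_{l-1}\qquad\text{and}\qquad\av v_l\lesssim U_{l-1}
        \qquad(i<l\leq K).
    \end{equation}
    The first relation is an equality for $l=K$. For $l<K$ it holds because
    $\mu_l\asymp\sigma_l\min(t_l,1)$, while by Lemma~\ref{lem:omega} the second row of
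    $A(t_l)$ is comparable to $\min(t_l,1)$ times the first. For the second relation, take
    $w=v\1_{C_l}$ in (\ref{eq:cell}). The subtracted term is non-negative, so
    $\mu_l\av v_l^2\leq F_{l-1}(U_{l-1}+F_{l-1}/\sigma_l)\lesssim\mu_lU_{l-1}^2$.

    \emph{The cell $C_i$.} We claim that
    \begin{equation}\label{eq:source}
        U_i+\lambda_i|y_i|\lesssim1+t_i\qquad\text{and}\qquad
        F_i\lesssim\mu_i(1+t_i)e^{-2t_i}.
    \end{equation}
    The first bound follows from (\ref{eq:norms}), since its left side is $|v(\tau_i-)|$. If
    $t_i\geq\frac12$ it implies the second, as $F_i=\sigma_ie^{-2t_i}\lambda_i|y_i|$ and
    $\sigma_i\lesssim\mu_i$. If $t_i<\frac12$, use (\ref{eq:cell}) with $w$ rising linearly
    from $0$ to $1$ on $C_i$, or with $w=\1_{C_1}$ when $i=1$. This gives $F_i\leq2\mu_i$.

    \emph{The three bounds.} By Lemma~\ref{lem:omega}, $1+t_i\asymp e^{t_i-\omega_i}$. So
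    (\ref{eq:source}) gives $U_iF_i\lesssim\mu_ie^{-2\omega_i}$ and $F_i\lesssim\mu_i$.
    With (\ref{eq:step}) and (\ref{eq:target}) we obtain
    \[
        \mu_j\av v_j^2\lesssim U_{j-1}F_{j-1}\lesssim\mu_ie^{-2\Omega_{ij}}
        \qquad\text{and}\qquad\mu_j\av v_j\lesssim F_{j-1}\lesssim\mu_i.
    \]
    These are the first bound and the additional bound.

    It remains to show that $U_{j-1}\lesssim e^{b\Omega_{ij}}$. The definition of $\eta$ gives
    $t_l-\omega_l\leq b\omega_l$. Put $Y_l:=(U_lF_l/\sigma_{l+1})^{1/2}$. Since
    $\lambda_{l+1}<\lambda_l$ we have $\sigma_{l+1}\geq\sigma_le^{-2t_l}$, and so
    (\ref{eq:step}) yields
    \[
        Y_l\leq e^{t_l-\omega_l}Y_{l-1}\leq e^{b\omega_l}Y_{l-1}\qquad(i<l<K).
    \]
    If $t_l\leq\frac12$ then $U_l\leq U_{l-1}$, because $\cosh\omega_l\geq2>e^{1/2}$. If
    $t_l>\frac12$ then $\mu_l\asymp\sigma_l$, so $U_{l-1}\asymp Y_{l-1}$ by
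    (\ref{eq:target}). In this case
    $U_l\leq2e^{t_l-\omega_l}U_{l-1}\leq Ce^{b\omega_l}Y_{l-1}$ for an absolute $C$. In both
    cases $Z_l:=\max(U_l,CY_l)$ satisfies $Z_l\leq e^{b\omega_l}Z_{l-1}$. Finally,
    $Y_i^2=U_i\lambda_{i+1}|y_i|$, so (\ref{eq:source}) gives
    $Z_i\lesssim1+t_i\lesssim e^{b\omega_i}$. Hence
    $U_{j-1}\leq Z_{j-1}\lesssim e^{b\Omega_{ij}}$.
\end{proof}

\section{Proof of Stability in Total Variation}\label{sec:upper}

To reach the exponent $\gamma$ itself, we split $T$ into a near part and a far part and
estimate them in different norms. This device for endpoint estimates is usually attributed
to Bourgain~\cite{Bourgain}. Since $2\eta<1$, we can fix a finite $r>2$ such that
\[
    \kappa:=\frac{1-2/r}{2\eta}-1>0.
\]

\begin{lemma}\label{lem:split}
    If $|g|\leq1$ and $s\geq0$, then $Tg=w_1+w_2$ for some $w_1,w_2\in\W$ with
    $\|w_1\|_r\lesssim e^{\kappa s}$ and $\|w_2\|_2\lesssim e^{-s}$.
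\end{lemma}
\begin{proof}
    Let $w_1$ be the sum of $T_{ij}g$ over all pairs with $\Omega_{ij}\leq s$, and let $w_2$
    be the sum over the other pairs. The geometric mean of the bounds in
    Proposition~\ref{prop:blocks}, with weights $2/r$ and $1-2/r$, is
    $a_{ij}\lesssim e^{\kappa\Omega_{ij}}(\mu_i/\mu_j)^{1/r}$. Using (\ref{eq:norms}), we get
    \[
        \|w_1\1_{C_j}\|_r\lesssim\sum_{i:\,\Omega_{ij}\leq s}e^{\kappa\Omega_{ij}}\mu_i^{1/r},
        \qquad
        \|w_2\1_{C_j}\|_2\lesssim\sum_{i:\,\Omega_{ij}>s}e^{-\Omega_{ij}}\mu_i^{1/2}.
    \]
    The two coefficient matrices are symmetric. Every $\omega_l$ exceeds $1$, so their row
    sums are $\lesssim e^{\kappa s}$ and $\lesssim e^{-s}$ respectively. By Schur's test the
    same bounds hold for their norms on $\ell^r$ and $\ell^2$. Since $\sum_i\mu_i=1$, the
    lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
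    Let $f(x)=e^{-x}$, and let $\gamma$ be given by (\ref{eq:gamma}). There is an absolute
    constant $C$ such that
    \[
        \dTV(P^*,Q^*)\leq C\,\dTV(P,Q)^\gamma\qquad(\forall P,Q\in\PP).
    \]
    In particular, replacing $k$ of $n$ observations moves the fit by at most
    $C(k/n)^\gamma$.
\end{theorem}
\begin{proof}
    Apply the map $x\mapsto\min(\lfloor Nx\rfloor+1,N^2)/N$ to both $P$ and $Q$. This does not
    increase their total variation distance, and by (\ref{eq:wasserstein}) the fits converge
    to $P^*$ and $Q^*$ as $N\to\infty$. So we may assume that $P$ and $Q$ are as in
    Lemma~\ref{lem:derivative}. Put $\delta:=\dTV(P,Q)$.

    Fix a non-exceptional $u$, let $\bar u:=\min(u,1-u)$, and use the objects $\W$, $T$,
    $\|\cdot\|_r$ belonging to $P_u$. With $g:=\operatorname{sign}v_u$, equation
    (\ref{eq:derivative}) gives
    \[
        \int|v_u|p_u=\E(Tg,v_u)=\int Tg\,d(Q-P).
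    \]
    The measure $|Q-P|$ has mass $2\delta$ and is bounded by $P_u/\bar u$. For $w\in\W$ and
    $\rho\in\{2,r\}$, H\"older's inequality and Lemma~\ref{lem:moments} therefore give
    \[
        \int|w|\,d|Q-P|\leq(2\delta)^{1-1/\rho}\Bigl(\frac1{\bar u}\int|w|^\rho dP_u\Bigr)^{1/\rho}
        \leq2\bar u^{-1/2}\delta^{1-1/\rho}\|w\|_\rho.
    \]
    Apply this to the two parts in Lemma~\ref{lem:split}, with $s:=\eta\log(1/\delta)$. Since
    $\kappa\eta=\frac12-\frac1r-\eta$, we obtain
    \[
        \int|v_u|p_u\lesssim\bar u^{-1/2}\bigl(\delta^{1-1/r-\kappa\eta}+\delta^{1/2+\eta}\bigr)
        =2\bar u^{-1/2}\delta^\gamma.
    \]
    Integration over $u$ and Lemma~\ref{lem:derivative} complete the proof.
\end{proof}

\section{A Lower Bound on the Influence of the Largest Observation}\label{sec:lower}

\begin{theorem}\label{thm:lower}
    Let $f(x)=e^{-x}$. There is an absolute constant $c>0$ with the following property. For
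    every $n\geq20$ there are two samples of size $n$, differing only in their largest
    observation, whose empirical distributions satisfy
    \[
        \dTV(\hat P^*,\hat Q^*)\geq c\,n^{-\gamma}.
    \]
\end{theorem}
\begin{proof}
    Let $t$ attain the minimum in (\ref{eq:gamma}), and write $\omega=\omega(t)$ and
    $\chi=\chi(t)$. Put $R:=e^{2t}$ and $\Lambda:=e^{t+\omega}=R^\gamma$. Since $t>\omega$ and
    $\cosh\omega\geq2$, we have $R>\Lambda>(2+\sqrt3)^2>5e$. We will construct two densities
    in the model whose bounded cells have the same masses and the same means.

    \emph{The cell counts.} Define $q_0:=1$ and
    $q_{i+1}:=\lfloor R\exp(-2^{-i})q_i\rfloor$. Then $q_{i+1}\geq5q_i$, so the relative
    rounding error in $q_{i+1}$ is at most $5^{-i-1}$. It follows that $R^i\lesssim q_i$.
    Let $k$ be maximal with $q_0+\dots+q_k\leq n/2$. Then $q_{k+1}>n/4$. Put $K:=k+3$ and
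    \[
        (N_2,N_3,\dots,N_K,N_{K+1}):=(\lfloor n/4\rfloor,q_k,\dots,q_0,1),
    \]
    and choose $N_1$ so that $N_1+\dots+N_{K+1}=n$. As $n\geq20$, we have
    $n/5\leq N_1\leq4N_2$. Hence
    \begin{equation}\label{eq:counts}
        R^K\lesssim n\qquad\text{and}\qquad
        N_j/N_{j+1}\leq R\exp(-2^{j-K})\quad(1\leq j<K).
    \end{equation}

    \emph{The first density.} Put $\lambda_1:=\frac12$, then
    $\lambda_{j+1}:=\lambda_jN_j/(RN_{j+1})$ for $j<K$, and finally
    $\lambda_{K+1}:=\lambda_K/(R-1)$. By (\ref{eq:counts}),
    \begin{equation}\label{eq:gaps}
        \log(\lambda_j/\lambda_{j+1})\geq2^{j-K}\qquad(1\leq j\leq K).
    \end{equation}
    Let $\tau_0:=0$, $\tau_j:=\tau_{j-1}+2t/\lambda_j$ for $j\leq K$, and
    $\tau_{K+1}:=\infty$. Let $p$ be the continuous probability density that is proportional
    to $e^{-\lambda_jx}$ on $[\tau_{j-1},\tau_j)$. Then $p/f\in\Phi_1$. The rates were chosen
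    so that consecutive cells have mass ratio $N_j/N_{j+1}$, so the $j$th cell has mass
    $N_j/n$.

    \emph{Perturbing one cell.} Consider the log-linear function on $[\xi,2t+\xi']$ with
    endpoint values $e^\zeta$ and $e^{-2t+\zeta'}$. Require it to have the same integral and
    first moment as $e^{-x}$ on $[0,2t]$. These are two smooth equations in
    $(\zeta,\xi,\zeta',\xi')$, and they hold at the origin. If we write the function as
    $e^{-x+v(x)}$, then to first order $v(0)=\zeta+\xi$ and $v(2t)=\zeta'+\xi'$, and the
    linearized equations are exactly (\ref{eq:linearized}). By Lemma~\ref{lem:transfer} and
    the implicit function theorem, there is a smooth local solution
    $(\zeta',\xi')=\Psi(\zeta,\xi)$ with $\Psi(0)=0$ and $\Psi'(0)=-e^tA(t)^{-1}$. By
    (\ref{eq:A}), this derivative has operator norm $\Lambda$ for
    $\|(\zeta,\xi)\|:=|\zeta|+\chi|\xi|$. So for small $z$,
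    \begin{equation}\label{eq:Psi}
        \|\Psi(z)\|\leq\Lambda\|z\|(1+C\|z\|).
    \end{equation}

    \emph{The second density.} For a small absolute constant $\varepsilon>0$, define
    $z_j=(\zeta_j,\xi_j)$ by
    \[
        z_0:=(\varepsilon\Lambda^{-K},0),\qquad
        z_j:=\operatorname{diag}(1,\lambda_{j+1}/\lambda_j)\,\Psi(z_{j-1})\quad(1\leq j\leq K).
    \]
    The diagonal matrix does not increase the norm. We take $\varepsilon$ so small that
    (\ref{eq:Psi}) holds for $\|z\|\leq2\varepsilon$ and
    $\prod_{i\geq0}(1+2C\varepsilon\Lambda^{-i})\leq2$. Induction then shows that all the
    $z_j$ are defined and that $\|z_j\|\leq2\varepsilon\Lambda^{j-K}$.

    Let $\tilde p$ take the value $p(\tau_j)e^{\zeta_j}$ at
    $\tilde\tau_j:=\tau_j+\xi_j/\lambda_{j+1}$ for $0\leq j\leq K$. Let it be log-linear
    between these points, and let it decay at rate $\lambda_{K+1}e^{\zeta_K}$ after
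    $\tilde\tau_K$. By the definition of $\Psi$, applied in the coordinate
    $\lambda_j(x-\tau_{j-1})$, the $j$th cells of $\tilde p$ and $p$ have the same mass and
    mean for $j\leq K$. The last cell of $\tilde p$ has mass $1/n$, so $\tilde p$ is a
    probability density. Its rates satisfy
    \[
        |\log(\tilde\lambda_j/\lambda_j)|\lesssim\|z_{j-1}\|\lesssim\varepsilon2^{j-K}
        \qquad(1\leq j\leq K+1).
    \]
    For small $\varepsilon$, (\ref{eq:gaps}) gives
    $1>\tilde\lambda_1>\dots>\tilde\lambda_{K+1}$. Thus $\tilde p/f\in\Phi_1$.

    \emph{The samples.} For each density, place $N_j$ observations at the mean of its $j$th
    cell. The two samples differ only in the last observation, and by
    Lemma~\ref{lem:prescribe} their fits are $p$ and $\tilde p$. On the first half of
    $[0,\tau_1]$, the density $p$ is bounded below by an absolute constant, because
    $N_1\geq n/5$. On the same fixed interval, $\log(\tilde p/p)$ is affine and bounded, with
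    value $\varepsilon\Lambda^{-K}$ at $0$. By (\ref{eq:counts}),
    \[
        n^{-\gamma}\lesssim R^{-\gamma K}=\Lambda^{-K}\lesssim\int|\tilde p-p|.\qedhere
    \]
\end{proof}

\begin{remark*}
    The ties in these samples are inessential. By (\ref{eq:wasserstein}), they can be broken
    in the same way in both samples with an arbitrarily small effect on the fits.
\end{remark*}

\section{Conclusion}\label{sec:conclusion}

One observation can push the final slope of the MLE to the edge of its range, but it cannot
move the fitted distribution far. Three features of the model account for our results:
\begin{itemize}
    \item Powers and sums of log-convex functions are log-convex. This gives the data
        processing inequality of Theorem~\ref{thm:renyi}.
    \item On each cell where $\theta_P$ is not constant, the fit is more dispersed than the
        data (Lemma~\ref{lem:moments}). Estimates under the fitted density therefore apply to
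        the data, wherever the outliers lie.
    \item For exponential $f$, all transfer matrices expand one quadratic form. This reduces
        the worst case over all arrangements of breakpoints to the one-variable minimum
        (\ref{eq:gamma}).
\end{itemize}
By rescaling, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for every exponential
reference density. We have not determined the exponent for other Gamma densities.
Appendix~\ref{appx:half} shows that no exponent above $\frac12$ holds uniformly in $f$.

\appendix

\section{The transfer matrix $A(t)$}\label{appx:matrix}

Write $m:=\sinh t\cosh t-t$, $k:=t\cosh t-\sinh t$ and $d:=\sinh^2t-t^2$. These are positive
for $t>0$. Expanding the squares gives $m^2-k^2=d\sinh^2t$, so $\det A(t)=1$ and
$\cosh\omega=m/k$.

\begin{lemma}\label{lem:omega}
    For all $t>0$,
    \[
        \cosh\omega(t)\geq2,\qquad e^{\omega(t)}\asymp\frac{e^t}{1+t},\qquad
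        \frac dm\asymp\frac m{\sinh^2t}\asymp\min(t,1).
    \]
    The minimum defining $\eta$ is attained, and $0<\eta<\frac12$.
\end{lemma}
\begin{proof}
    The coefficients of $t^{2i+1}/(2i+1)!$ in $m$ and $k$ are $4^i$ and $2i$ for $i\geq1$, so
    $m\geq2k$. As $t\to0$ we have $m\sim2t^3/3$, $k\sim t^3/3$ and $d\sim t^4/3$. As
    $t\to\infty$ we have $m\sim d\sim e^{2t}/4$ and $k\sim te^t/2$. The comparisons follow by
    continuity. They show that the positive function $\omega(t)/(2t)$ tends to infinity as
    $t\to0$, and tends to $\frac12$ from below as $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:transfer}
    Let $v$ be affine, let $\xi,\xi'\in\R$, and put $\zeta:=v(0)-\xi$ and
    $\zeta':=v(2t)-\xi'$. Then
    \begin{equation}\label{eq:linearized}
        \int_0^{2t}vwe^{-x}dx=w(0)\xi-w(2t)e^{-2t}\xi'\qquad\text{for all affine $w$}
    \end{equation}
    if and only if $(\zeta,\xi)^{\mathsf T}=-e^{-t}A(t)(\zeta',\xi')^{\mathsf T}$. If instead
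    $\int_0^\infty vwe^{-x}dx=w(0)\xi$ for all affine $w$, then $\zeta=\xi$.
\end{lemma}
\begin{proof}
    Direct integration shows that the Gram matrix of $1-\frac x{2t}$ and $\frac x{2t}$, for
    the weight $e^{-x}$ on $[0,2t]$, is
    \[
        G=\frac1{t^2}\begin{pmatrix}m-d&e^{-t}k\\ e^{-t}k&e^{-2t}(m+d)\end{pmatrix},
        \qquad\det G=\frac{e^{-2t}d}{t^2}.
    \]
    Condition (\ref{eq:linearized}) says that
    $G\,(v(0),v(2t))^{\mathsf T}=(\xi,-e^{-2t}\xi')^{\mathsf T}$. Solving for $v(0)$ and $\xi$
    gives the equivalent equations
    \[
        v(0)=-\frac{e^{-t}}k\bigl((m+d)v(2t)+t^2\xi'\bigr),\qquad
        \xi=-\frac{e^{-t}}k\bigl(d\,v(2t)+(m-d)\xi'\bigr).
    \]
    Substituting $v(2t)=\zeta'+\xi'$ and $d+t^2=\sinh^2t$, these become
    \[
        \zeta=-\frac{e^{-t}}k\bigl(m\zeta'+\xi'\sinh^2t\bigr),\qquad
        \xi=-\frac{e^{-t}}k\bigl(d\,\zeta'+m\xi'\bigr).
    \]
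    On the half-line, $w(x)=x$ forces $v(x)=v(0)(1-x/2)$, and then $w=1$ gives $\xi=v(0)/2$.
\end{proof}

\section{The order $n^{-1/2}$ when $f$ is allowed to vary}\label{appx:half}

\begin{proposition}
    For every large $n$ there are a density $f$ satisfying Assumptions~\ref{assm:support}
    and~\ref{assm:tail} with $\beta=1$, and two samples of size $n$ differing in one
    observation, such that $\dTV(\hat P^*,\hat Q^*)\geq cn^{-1/2}$. Here $c>0$ is absolute.
\end{proposition}
\begin{proof}
    Take $f(x):=(1-\frac1n)\sqrt n\,e^{-\sqrt nx}+\frac1ne^{-x}$. For $0\leq\lambda\leq\frac12$,
    the tilt $M_\lambda$ is a mixture of exponential laws with rates $\sqrt n-\lambda$ and
    $1-\lambda$, the second having weight between $1/n$ and $2/n$. Its variance is $O(1/n)$,
    so its mean $\bar x_\lambda$ satisfies $0\leq\bar x_\lambda-\bar x_0\lesssim\lambda/n$.
    For a small fixed $\lambda>0$ and large $n$, the point
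    $y:=\bar x_0+n(\bar x_\lambda-\bar x_0)$ thus lies in $[\bar x_\lambda,1]$.

    Some mixture $\nu_2$ of $M_\lambda$ and the exponential law of rate $1-\lambda$ therefore
    has mean $y$. Since $\nu_2\leq nM_\lambda$, we can write
    $M_\lambda=(1-\frac1n)\nu_1+\frac1n\nu_2$, where $\nu_1\in\PP$ has mean $\bar x_0$. By
    Lemma~\ref{lem:prescribe}, the samples $(\bar x_0,\dots,\bar x_0)$ and
    $(\bar x_0,\dots,\bar x_0,y)$ have fits $M$ and $M_\lambda$. The masses that these give to
    $[0,n^{-1/2}]$ differ by $\lambda e^{-1}n^{-1/2}+O(1/n)$.
\end{proof}

\end{document}
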